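\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\Einit}{\calE^{\mathrm{init}}}
\newcommand{\Eref}{\calE^{\mathrm{ref}}}
\newcommand{\Efit}{\calE^{\mathrm{fit}}}
\newcommand{\Eval}{\calE^{\mathrm{val}}}

\begin{document}

\title{Adversarial Top-$K$ Ranking in One Refinement Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of the $K$ best of $n$ items from Bradley-Terry-Luce
comparisons on a random graph, when each answer is reversed with probability
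$1-\eta$. Suh, Tan and Zhao showed that, for known $\eta$, the minimax sample size
has order $n\log n/((2\eta-1)^2\Delta_K^2)$, where $\Delta_K$ is the score
separation at rank $K$. We give a short, self-contained proof of this theorem. A
rough estimate is computed from a small share of the edges, and each score is then
re-estimated once, by an equation in which every opponent has bounded influence.
The analysis uses only scalar concentration inequalities. It needs no spectral
bound, no iteration and no leave-one-out argument, and it applies at any constant
factor above the connectivity threshold. As a by-product, the same sample size
suffices for unknown $\eta$ when the average degree is at least a large constant
times $\log n$.
\end{abstract}

\section{Introduction}

Search engines, recommender systems and crowdsourcing platforms all turn pairwise
preferences into rankings, and often only the few best items matter. The usual
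model for such data is that of Bradley, Terry and Luce (BTL)~\cite{BT,Luce}, in
which each item has a latent score. To find the top $K$ items exactly, it is not
enough to estimate the scores well on average, since one badly estimated item can
spoil the answer. The main work in this subject is therefore to pass from an
average error bound to an $\ell_\infty$ bound without losing a logarithmic factor.

Chen and Suh~\cite{CS} did this for the BTL model. Suh, Tan and Zhao~\cite{STZ}
extended the result to an \emph{adversarial} model taken from~\cite{CBCH}, where an
answer is faithful with probability $\eta$ and reversed otherwise. Their main
theorem~\cite[Theorem 1]{STZ} determines the sample complexity, up to constants,
when $\eta$ is known.

The purpose of this paper is to prove that theorem simply. If an item is
re-estimated against estimated opponents, its error depends on the worst errors
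among those opponents. The $\ell_\infty$ error then appears on both sides of the
bound, and earlier proofs need an iteration or auxiliary estimators to close the
loop. We instead cap the influence of each opponent. The worst initial error then
never enters, and one Chernoff bound per item is enough.

\subsection{Main contributions}

We prove both directions of~\cite[Theorem 1]{STZ}. Achievability consists of two
short lemmas, and the converse is a second-moment calculation. The only
concentration result we quote is Hoeffding's inequality. The statement obtained is
slightly stronger than the original. The number of comparisons per edge need not be
polynomial in $n$, and the edge probability may be as small as $(1+\delta)\log n/n$
for any fixed $\delta>0$. Such a margin $\delta$ is necessary.

We also draw a consequence for unknown $\eta$. For that case,
\cite[Theorem 2]{STZ} gives the bound $n\log^2n/((2\eta-1)^4\Delta_K^4)$, and its
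authors ask whether the gap to the known case can be closed. A validation step
closes it when the edge probability is at least a large constant times $\log n/n$.
This part is not used in the proof of the main theorem.

\subsection{Related work}

The closest works are~\cite{CS,STZ}. From them we take the plan of splitting the
edges, initializing on one part and refining coordinates on the other. We also use
the debiased statistic of~\cite{STZ}. Their initializer is Rank
Centrality~\cite{NOS}, analyzed by Markov chain perturbation and matrix
concentration. Their refinement runs $O(\log n)$ rounds of coordinate-wise maximum
likelihood with a schedule of thresholds, and tracks the $\ell_2$ and $\ell_\infty$
errors through all rounds.

For $\eta=1$, the standard route to the sharp rate is now the leave-one-out method
of Chen, Fan, Ma and Wang~\cite{CFMW}, developed further by Chen, Gao and
Zhang~\cite{CGZ}. It compares the estimator with $n$ auxiliary estimators. It rests
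on spectral estimates for the graph, together with an eigenvector perturbation
bound or an induction along gradient descent, and it assumes an average degree of
at least a large constant times $\log n$. Two recent papers avoid this method, also
for $\eta=1$. The level-set argument of Yang and Ma~\cite{YM} loses a factor
$\log^2n$ in the sample size. The bound of Han, Luo and Xu~\cite{HLX} reaches the
sharp rate only when each item has at least of order $\log^3n$ comparisons. These
four papers analyze classical estimators, the last two on general graphs, and our
argument does not replace them in that respect. It gains its simplicity from the
freedom to choose the estimator. Shah and Wainwright~\cite{SW} give a short proof
that counting wins is optimal under a different sampling scheme. In our setting a
win count carries noise from the random choice of opponents, and repeating the
comparisons does not reduce that noise.

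Our ingredients are individually familiar. Bounded influence is due to
Huber~\cite{Huber}. Tuning its scale to the confidence level, and analyzing the
estimating equation by an exponential moment, is Catoni's method~\cite{Catoni}.
Spending a small share of the edges on a rough solution is common in community
detection~\cite{ABH}. The convexity argument for our initializer
follows~\cite{HOX,Shah16}. Level sets about a median are a standard device, used
for the BTL model in~\cite{YM,HLX}. The converse uses the hypotheses
of~\cite{CS,STZ}, with a $\chi^2$ bound in place of Fano's inequality
(see~\cite[Ch.~2]{Tsy}). The validation step is modeled on Yatracos's minimum
distance method~\cite{Yat}. What we add is the observation that a bounded-influence
step needs only a \emph{truncated} $\ell_1$ guarantee from the initializer, and
that this guarantee follows from counting edges.

\subsection{Notations}

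We write $[n]=\{1,\ldots,n\}$ and $\sigma(z)=1/(1+e^{-z})$, and $\|\cdot\|$ is the
Euclidean norm. Logarithms are natural. Unless stated otherwise, constants,
including those in $O(\cdot)$, $\gtrsim$ and $\asymp$, depend only on the fixed
numbers $w_{\max}/w_{\min}$ and $\delta$ introduced below.

We use two tail bounds. Hoeffding's inequality~\cite{Hoef} says that a sum $X$ of
independent variables, confined to intervals of lengths $l_k$, satisfies
$\Pr[|X-\bbE X|\ge u]\le2\exp(-2u^2/\sum_kl_k^2)$ for $u>0$. Also, a binomial
variable $X$ has $\bbE e^{-X}\le e^{-(1-1/e)\bbE X}\le e^{-\bbE X/2}$, so Markov's
inequality gives
\begin{equation}
\Pr\big[X\le\tfrac12\bbE X-u\big]\le e^{-u}. \label{eq:bin}
\end{equation}

\section{Problem Setup}

The model is that of~\cite{STZ}. Throughout, $n\ge3$ and $1\le K<n$.

{\em Preference scores:} Item $i$ has an unknown score $w_i$ in a fixed interval
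$[w_{\min},w_{\max}]\subset(0,\infty)$. Put
\[
R:=\log(w_{\max}/w_{\min}),\qquad \theta_i:=\log(w_i/w_{\min})\in[0,R],\qquad
\kappa:=\sigma'(R+1).
\]
Then $\sigma'\ge\kappa$ on $[-R-1,R+1]$, and $0<\sigma'\le1$ everywhere.

{\em Comparison graph:} The graph $\calG=([n],\calE)\sim\calG_{n,p}$ contains each
unordered pair independently with probability $p$.

{\em Pairwise comparisons:} Let $\eta\in(1/2,1]$, possibly depending on $n$, and
write $\gamma:=2\eta-1$. Each edge carries $L$ independent comparisons, in which
$i$ beats $j$ with probability
\begin{equation}
Q_{ij}:=\frac{\eta w_i+(1-\eta)w_j}{w_i+w_j}
=\frac{1-\gamma}{2}+\gamma\,\sigma(\theta_i-\theta_j). \label{eq:Q}
\end{equation}
Let $Y_{ij}=1-Y_{ji}$ be the fraction won by $i$. We regard the comparisons as
drawn independently for all pairs, independently of $\calG$, and revealed only on
the edges.

{\em Performance metric:} Let $\calS_K$ be the set of the $K$ items with the
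largest scores. A ranking scheme $\psi$, possibly randomized, sees the graph and
the revealed comparisons. Its error probability $P_{\rm e}(\psi)$ is the
probability that it does not output $\calS_K$. As in~\cite{STZ}, it may use $p$ and
the score range. With $w_{(k)}$ the $k$-th largest score, the separation is
$\Delta_K:=(w_{(K)}-w_{(K+1)})/w_{\max}$, which we assume positive. Note that
$\Delta_K<1$, and that
\begin{equation}
\theta_a-\theta_b\ge\frac{w_a-w_b}{w_{\max}}\ge\Delta_K
\qquad\text{for } a\in\calS_K,\ b\notin\calS_K. \label{eq:gap}
\end{equation}

\section{Main Results}

\begin{theorem}[Known $\eta$]\label{thm:known}
Fix $\delta\in(0,1]$. There are constants $c_1,c_2,c_3>0$ with the following
properties. If $np\ge(1+\delta)\log n$ and
\begin{equation}
L\ge c_2\,\frac{\log n}{(2\eta-1)^2np\Delta_K^2}, \label{eq:ach}
\end{equation}
then Algorithm~\ref{alg:main} outputs $\calS_K$ with probability at least
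$1-c_1n^{-\delta/2}$. Conversely, let $np\ge\log n$ and let
$\Delta_K\in(0,1-w_{\min}/w_{\max}]$ be any feasible separation. If
\begin{equation}
L\le c_3\,\frac{\log n}{(2\eta-1)^2np\Delta_K^2}, \label{eq:conv}
\end{equation}
then every scheme $\psi$ has $P_{\rm e}(\psi)\ge1/2$ for some score vector with
separation $\Delta_K$.
\end{theorem}
\begin{proof}
Achievability is proved in Section~\ref{sec:ach} and the converse in
Section~\ref{sec:conv}.
\end{proof}

Thus the critical value of the expected sample size $\binom n2pL$ has order
$n\log n/((2\eta-1)^2\Delta_K^2)$. Two remarks compare this statement
with~\cite[Theorem 1]{STZ}.

{\em Conditions on $L$:} We do not assume that $L$ is polynomial in $n$. The
further assumption $Lnp\gtrsim\log n/(2\eta-1)^2$ made there already follows
from~\eqref{eq:ach}. The converse there has an extra factor $1-\epsilon$
in~\eqref{eq:conv} and concludes that $P_{\rm e}\ge\epsilon$, for
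$\epsilon\in(0,1/2)$. Ours implies it for all such $\epsilon$.

{\em Condition on $p$:} The standing assumption in~\cite{STZ} is written as
$p>\log n/n$, while the achievability proof there takes $p>2\log n/n$. That range
is our case $\delta=1$. The Appendix shows that a polynomially small error
probability is impossible in general when $np=(1+o(1))\log n$, so the fixed margin
$\delta$ cannot be removed.

\begin{theorem}[Unknown $\eta$]\label{thm:unknown}
Fix $\beta>0$ and let $L\le n^\beta$. There are constants $c_4,c_5,c_6$, depending
on $\beta$ and $w_{\max}/w_{\min}$, and a scheme that does not use $\eta$, such
that the following holds. If $np\ge c_4\log n$ and
\[
L\ge c_5\,\frac{\log n}{(2\eta-1)^2np\Delta_K^2},
\]
then the scheme outputs $\calS_K$ with probability at least $1-c_6n^{-1/2}$.
\end{theorem}
\begin{proof}
The scheme and its analysis are in Section~\ref{sec:unknown}.
\end{proof}

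The converse in Theorem~\ref{thm:known} shows that this order is optimal. In
proving the two upper bounds we may assume that $n$ exceeds any given constant, by
enlarging $c_1$ and $c_6$.

\section{Algorithm and Achievability Proof of Theorem~\ref{thm:known}}
\label{sec:ach}

\subsection{Algorithm Description}

Following~\cite{STZ}, we remove the effect of the adversaries on the mean by setting
\[
\tilde Y_{ij}:=\frac{Y_{ij}-(1-\eta)}{\gamma}=\sigma(\theta_i-\theta_j)+N_{ij},
\qquad s:=\frac1{\gamma\sqrt L}.
\]
The noise $N_{ij}$ is a sum of $L$ independent centered variables, each confined to
an interval of length $1/(\gamma L)$. In particular $\bbE N_{ij}^2\le s^2$. From
here on, $\eta$ and $L$ enter only through $s$. The algorithm uses the parameters
\[
\alpha:=\frac{\delta}{28},\qquad \rho:=\frac{(1+\delta)\log n}{np}\le1,\qquad
h:=\frac{As}{\sqrt\rho},
\]
where $A$ is the constant in~\eqref{eq:A} below. We have not optimized constants.

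\begin{algorithm}[ht]
\caption{Top-$K$ ranking with one refinement step}\label{alg:main}
\textbf{Split} $\calE$: put each edge independently in $\Einit$ with probability
$\alpha$, and otherwise in $\Eref$.

\smallskip
\textbf{Initialize}: using only the data on $\Einit$, choose $\bx\in[0,R]^n$ to
minimize the convex function
\[
\sum_{(i,j)\in\Einit,\ i<j}
\Big\{\log\big(1+e^{x_i-x_j}\big)-\tilde Y_{ij}(x_i-x_j)\Big\}.
\]
\textbf{Refine}: for each $i$, let $\hat\theta_i$ be the zero of
\[
F_i(t):=\sum_{j:(i,j)\in\Eref}\tanh\Big(\frac{\tilde Y_{ij}-\sigma(t-x_j)}{h}\Big),
\]
or set $\hat\theta_i=0$ if $F_i$ does not have a unique zero.

\smallskip
\textbf{Output} the $K$ items with the largest $\hat\theta_i$.
\end{algorithm}

Unless its sum is empty, $F_i$ is continuous and strictly decreasing, so its zero
can be found by bisection. Without the $\tanh$, the equation $F_i(t)=0$ would be
the BTL likelihood equation for item $i$, applied to the debiased data. With it, an
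opponent contributes at most $1$ in absolute value, however wrong its initial
estimate is. The graph $\Einit$ may even be disconnected.

\subsection{Achievability Proof of Theorem~\ref{thm:known}}

Let $m$ be a median of the numbers $x_j-\theta_j$, and put $v_j:=x_j-\theta_j-m$.
We will show that
\begin{equation}
\max_i|\hat\theta_i-\theta_i-m|<r:=\frac{h\rho}{\kappa}
=\frac{A}{\kappa\gamma}\sqrt{\frac{(1+\delta)\log n}{npL}} \label{eq:linf}
\end{equation}
with probability $1-O(n^{-\delta/2})$, provided that $r\le1$. This suffices.
Indeed, \eqref{eq:ach} with $c_2=8A^2/\kappa^2$ gives $r\le\Delta_K/2<1$, and
then~\eqref{eq:gap} and~\eqref{eq:linf} give $\hat\theta_a>\hat\theta_b$ for all
$a\in\calS_K$ and $b\notin\calS_K$.

We first fix $A$. Let $\phi(z):=\exp(B\tanh z)$, with $B>0$ chosen so that
$\phi(-1)=\alpha$. Let $D\ge1$ be a common upper bound for $\phi$, $\phi'$ and
$|\phi''|$ on the real line, and set
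\begin{equation}
A:=\frac{16D}{\kappa\alpha^{3/2}}. \label{eq:A}
\end{equation}
The \emph{initial data} are $\Einit$ and the comparisons on it. Call them
\emph{good} if each set $J_i:=\{j\ne i:(i,j)\notin\Einit\}$ has at least
$(1-3\alpha)n$ elements and
\begin{equation}
\frac1n\sum_{j=1}^n\min\Big\{1,\frac{|v_j|}{h}\Big\}\le\frac{\alpha\rho}{D}.
\label{eq:good}
\end{equation}
The bound~\eqref{eq:linf} follows from the next two lemmas and a union bound over
$i$.

\begin{lemma}[Refinement]\label{lem:refine}
Let $r\le1$ and $i\in[n]$. Conditionally on any good initial data,
$|\hat\theta_i-\theta_i-m|<r$ with probability at least $1-2n^{-1-\delta/2}$.
\end{lemma}
\begin{proof}
The conditioning fixes $\bx$ and $m$. The pairs $(i,j)$ with $j\in J_i$ belong to
$\Eref$ independently, each with probability
\[
p':=\frac{(1-\alpha)p}{1-\alpha p}\in[(1-\alpha)p,\;p],
\]
and their comparisons keep their original law.

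Take $t=\theta_i+m+r$, and for $j\in J_i$ let
$Z_j:=(\tilde Y_{ij}-\sigma(t-x_j))/h$. Since $t-x_j=\theta_i-\theta_j+r-v_j$, the
bounds on $\sigma'$ give
\[
\sigma(t-x_j)\ge\sigma(\theta_i-\theta_j+r)-|v_j|
\ge\sigma(\theta_i-\theta_j)+\kappa r-|v_j|.
\]
As $\kappa r=h\rho$, this says that
\begin{equation}
Z_j\le-\rho+\frac{N_{ij}}h+\frac{|v_j|}h. \label{eq:Z}
\end{equation}
We account for these three terms in turn. The function $\phi$ is convex on
$(-\infty,0]$, because $\tanh$ is, so
\[
\phi(-\rho)\le(1-\rho)\phi(0)+\rho\phi(-1)=1-(1-\alpha)\rho.
\]
The variable $N_{ij}/h$ is centered with variance at most $\rho/A^2$, so Taylor's
theorem gives
\[
\bbE\,\phi(-\rho+N_{ij}/h)\le\phi(-\rho)+D\rho/A^2\le\phi(-\rho)+\alpha\rho.
\]
Finally, $\phi$ is increasing and $\phi(z+y)\le\phi(z)+D\min\{1,y\}$ for $y\ge0$.
Hence
\[
\bbE\,\phi(Z_j)-1\le-(1-2\alpha)\rho+D\min\{1,|v_j|/h\}.
\]
Summing over $J_i$ and using goodness, we get
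\[
\sum_{j\in J_i}\big(\bbE\,\phi(Z_j)-1\big)
\le-(1-3\alpha)(1-2\alpha)n\rho+\alpha n\rho\le-(1-6\alpha)n\rho.
\]
Markov's inequality and independence now yield
\[
\Pr[F_i(t)\ge0]\le\bbE e^{BF_i(t)}
=\prod_{j\in J_i}\Big(1+p'\big(\bbE\,\phi(Z_j)-1\big)\Big)
\le e^{-(1-7\alpha)np\rho}
=n^{-(1-\delta/4)(1+\delta)}\le n^{-1-\delta/2}.
\]
At $t=\theta_i+m-r$, inequality~\eqref{eq:Z} holds with $-Z_j$ and $-N_{ij}$ in
place of $Z_j$ and $N_{ij}$. Since $\tanh$ is odd, the same calculation bounds
$\Pr[F_i(t)\le0]$. Outside these two events, $F_i$ has its unique zero strictly
between the two values of $t$.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
The initial data are good with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
The graph $\Einit$ has law $\calG_{n,\alpha p}$. Its expected degrees are at most
$\alpha n$. By Hoeffding's inequality, all its degrees are at most $2\alpha n$
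except with exponentially small probability. This gives the condition on the sets
$J_i$ once $n\ge1/\alpha$. To prove~\eqref{eq:good}, we show that $\bv$ varies
little along edges, and that a large set of outliers would meet many edges.

{\em Variation along edges:} Write $\nabla\bv:=(v_i-v_j)$ and $\bN:=(N_{ij})$, both
indexed by the edges $i<j$ of $\Einit$. At the minimizer $\bx$, the objective has
nonnegative derivative in the direction $\boldsymbol\theta-\bx$. That is,
$\sum(\sigma(x_i-x_j)-\tilde Y_{ij})(v_i-v_j)\le0$, the sum being over these edges.
Therefore
\[
\kappa\|\nabla\bv\|^2
\le\sum\big(\sigma(x_i-x_j)-\sigma(\theta_i-\theta_j)\big)(v_i-v_j)
\le\langle\bN,\nabla\bv\rangle.
\]
Given $\Einit$, fix an orthonormal basis of the range of the linear map $\nabla$.
It has at most $n$ vectors. By Hoeffding's inequality, the inner product of $\bN$
with any one of them exceeds $s\sqrt{\log n}$ in absolute value with probability at
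most $2n^{-2}$. So with probability at least $1-2/n$, the projection of $\bN$ onto
this range has norm at most $s\sqrt{n\log n}$. The Cauchy-Schwarz inequality then
gives
\begin{equation}
\|\nabla\bv\|^2\le\kappa^{-2}s^2n\log n. \label{eq:energy}
\end{equation}

{\em Counting edges:} For disjoint $S,T\subseteq[n]$, let $e(S,T)$ be the number of
edges of $\Einit$ between them. There are $3^n$ such pairs of sets.
By~\eqref{eq:bin}, with probability at least $1-3^ne^{-2n}$ they all satisfy
\[
e(S,T)\ge\tfrac12\alpha p|S||T|-2n.
\]
For $u>0$, apply this to $S=\{j:v_j>u\}$ and $T=\{j:v_j\le0\}$. We have
$|T|\ge n/2$ by the choice of $m$, and clearly $u^2e(S,T)\le\|\nabla\bv\|^2$.
With~\eqref{eq:energy} and $|S|\le n$, this gives
\[
\frac{|S|}{n}\le\frac{8}{\alpha np}+\min\Big\{1,\frac{u_0^2}{u^2}\Big\},
\qquad\text{where } u_0:=\frac{2s\sqrt\rho}{\kappa\sqrt\alpha}.
\]
The same bound holds for $\{j:v_j<-u\}$. Since
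$\int_0^\infty\min\{1,u_0^2/u^2\}\,du=2u_0$, we obtain
\[
\frac1n\sum_{j=1}^n\min\Big\{1,\frac{|v_j|}h\Big\}
=\frac1h\int_0^h\frac{|\{j:|v_j|>u\}|}{n}\,du
\le\frac{16}{\alpha np}+\frac{4u_0}{h}
\le\frac{16\rho}{\alpha\log n}+\frac{\alpha\rho}{2D},
\]
where the last step uses~\eqref{eq:A}. For large $n$ this
implies~\eqref{eq:good}.
\end{proof}

\section{Converse Proof of Theorem~\ref{thm:known}}\label{sec:conv}

We use two score levels: \emph{high}, equal to $w_{\max}$, and \emph{low}, equal to
$(1-\Delta_K)w_{\max}$. If $K\le n/2$, let $\bw^{(0)}$ have $K-1$ high items, and
let $\calM$ be the set of its low items. Otherwise let $\bw^{(0)}$ have $K+1$ high
items, and let $\calM$ be the set of these. In both cases $M:=|\calM|\ge n/2+1$, so
$M\ge3$. For $a\in\calM$, form $\bw^{(a)}$ by moving item $a$ to the other level.
These $M$ vectors have separation $\Delta_K$ and distinct top-$K$ sets.

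Let $P_a$ be the law of the graph and its comparisons under $\bw^{(a)}$, and let
$\Lambda_a:=dP_a/dP_0$. Moving $a$ affects only the $n-1$ pairs that contain it. On
such a pair, the winning probability changes from some $Q$ to some $Q'$ with
\[
|Q'-Q|=\gamma\Big(\frac1{2-\Delta_K}-\frac12\Big)\le\gamma\Delta_K.
\]
Also $Q(1-Q)\ge\kappa$, because $Q_{ij}$ lies between $1/2$ and
$\sigma(\theta_i-\theta_j)$, and $\sigma(1-\sigma)=\sigma'$. Under $P_0$, the
likelihood ratio of one comparison therefore has second moment
\[
1+\frac{(Q'-Q)^2}{Q(1-Q)}\le\exp(\gamma^2\Delta_K^2/\kappa).
\]
Take $c_3=\kappa/144$ and put $z:=L\gamma^2\Delta_K^2/\kappa$. By~\eqref{eq:conv},
$z\le\log n/(144np)\le1$, so $e^z-1\le2z$. Each pair is revealed independently with
probability $p$, and hence
\[
\bbE_0\Lambda_a^2\le(1-p+pe^z)^{n-1}\le e^{2npz}\le n^{1/72}
\le1+\frac n{72}\le1+\frac M{36}.
\]
Let $H_a$ be the event that $\psi$ outputs the top-$K$ set of $\bw^{(a)}$. By the
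Cauchy-Schwarz inequality,
\[
P_a(H_a)=P_0(H_a)+\bbE_0[(\Lambda_a-1)\mathbf 1_{H_a}]
\le P_0(H_a)+\tfrac16\sqrt{MP_0(H_a)}.
\]
The events $H_a$ are disjoint, so $\sum_aP_0(H_a)\le1$. Averaging over $a$ and
using concavity of the square root, we find
\[
\frac1M\sum_{a\in\calM}P_a(H_a)\le\frac1M+\frac16\le\frac12.
\]
Thus $P_{\rm e}(\psi)\ge1/2$ under some $\bw^{(a)}$, and the proof of
Theorem~\ref{thm:known} is complete. \qed

\section{Algorithm and Proof of Theorem~\ref{thm:unknown}}\label{sec:unknown}

\subsection{Algorithm Description}

We try every value of $\gamma$ on a grid and keep one whose predictions agree with
held-out data. The value kept need not be close to $\gamma$. Let
\[
\Gamma:=\Big\{\frac{k}{n^3L}:k\in[n^3L]\Big\},\qquad
\tau:=C\sqrt{\frac{\log n}{npL}},
\]
where $C$ is a large constant depending on $\beta$ and $w_{\max}/w_{\min}$.

Put each edge independently in $\Efit$ with probability $1/4$, and otherwise in
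$\Eval$. For each $g\in\Gamma$, run Algorithm~\ref{alg:main} on $\Efit$, with
$\delta=1$ and with $(p/4,g)$ in place of $(p,\gamma)$. Call its estimates
$\hat\theta^g_i$. For $i,j\in[n]$ and $g,g'\in\Gamma$, define
\[
Q^g_{ij}:=\frac{1-g}2+g\,\sigma(\hat\theta^g_i-\hat\theta^g_j),\qquad
U_i(g,g'):=\{j\in[n]:Q^g_{ij}-Q^{g'}_{ij}>4\tau\}.
\]
We also use~\eqref{eq:Q} for $i=j$. All diagonal entries equal $1/2$, so
$i\notin U_i(g,g')$.

A \emph{test} is a triple $(i,g,g')$ with $|U_i(g,g')|\ge n/2$. Its sample is
$V:=\{j\in U_i(g,g'):(i,j)\in\Eval\}$. A candidate $f\in\Gamma$ \emph{passes} the
test if
\[
\Big|\sum_{j\in V}(Y_{ij}-Q^f_{ij})\Big|\le2\tau|V|.
\]
The scheme picks any $f$ that passes all tests and outputs the $K$ items with the
largest $\hat\theta_i^f$. If there is no such $f$, its output is arbitrary.

\subsection{Proof of Theorem~\ref{thm:unknown}}

Rounding $\gamma$ up to $\Gamma$ preserves the hypotheses. It changes each of at
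most $n^2L$ Bernoulli parameters by at most $1/(n^3L)$, and so changes the law of
the data by at most $1/n$ in total variation. We may thus assume that
$\gamma\in\Gamma$. Given $C$, choose $c_5$ so that $10\tau<\kappa\gamma\Delta_K$.

{\em The true value passes:} For $C\ge6A/\kappa$, the run with $g=\gamma$ has
$2\gamma r\le\tau$, and in particular $r\le1$. By~\eqref{eq:linf} and Hoeffding's
inequality, with probability $1-O(n^{-1/2})$ we have
\begin{equation}
\max_{i,j}|Q^\gamma_{ij}-Q_{ij}|\le\tau, \label{eq:Qclose}
\end{equation}
and all degrees of $\Efit$ are at most $n/3$. Condition on such an outcome of the
fitting stage. This fixes the tests, of which there are at most $n^{7+2\beta}$.

For each test, $|V|$ is binomial with mean at least $(n/6)(3p/4)=np/8$.
By~\eqref{eq:bin}, $|V|>np/32$ except with probability $e^{-np/32}$. Given such a
set $V$, Hoeffding's inequality shows that
$|\sum_{j\in V}(Y_{ij}-Q_{ij})|\le\tau|V|$ except with probability
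$2e^{-2\tau^2L|V|}\le2n^{-C^2/16}$. For large $c_4$ and $C$, both statements hold
for all tests with probability $1-O(1/n)$. Then every sample is nonempty, and
by~\eqref{eq:Qclose} the candidate $\gamma$ passes every test.

{\em Every passing candidate ranks correctly:} Suppose that $f$ also passes every
test. Then $|\sum_{j\in V}(Q^\gamma_{ij}-Q^f_{ij})|\le4\tau|V|$ for every test.
Since samples are nonempty, neither $(i,\gamma,f)$ nor $(i,f,\gamma)$ can be a
test. So all the sets $U_i(\gamma,f)$ and $U_i(f,\gamma)$ have fewer than $n/2$
elements. Given $a\in\calS_K$ and $b\notin\calS_K$, choose
$j\notin U_a(\gamma,f)\cup U_b(f,\gamma)$. By~\eqref{eq:Qclose} and~\eqref{eq:gap},
\[
Q^f_{aj}-Q^f_{bj}\ge Q^\gamma_{aj}-Q^\gamma_{bj}-8\tau
\ge Q_{aj}-Q_{bj}-10\tau\ge\kappa\gamma\Delta_K-10\tau>0.
\]
Since $\sigma$ is increasing, $\hat\theta^f_a>\hat\theta^f_b$, as required. \qed

\section{Conclusion and Further Work}

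We have derived the minimax sample complexity of adversarial top-$K$ ranking from a
truncated $\ell_1$ estimate and one bounded-influence refinement. Two questions
remain for unknown $\eta$.
\begin{enumerate}
\item Does Theorem~\ref{thm:unknown} hold for all $np\ge(1+\delta)\log n$? Our
union bound over tests needs a large constant $c_4$, so we
improve~\cite[Theorem 2]{STZ} only when $np\ge c_4\log n$.
\item Can the grid search be avoided? It calls Algorithm~\ref{alg:main} a
polynomial number of times, but this number is too large for practical use.
\end{enumerate}

\appendix[Necessity of the Margin $\delta$]

Let $\log n\le np\le2\log n$ and $\mu:=ne^{-np}\le1$. Let $I$ be the number of
isolated vertices of $\calG$. For $k\le4$ and large $n$,
\[
\bbE\binom Ik=\binom nk(1-p)^{k(n-k)+\binom k2}\asymp\mu^k.
\]
Since $\binom I2^2=\binom I2+6\binom I3+6\binom I4$, the second-moment inequality
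applied to $\binom I2$ gives $\Pr[I\ge2]\gtrsim\mu^2$.

Now let $n$ be even and $K=n/2$. Use two score levels, with a uniformly random set
of $K$ high items. Given a graph with $I\ge2$, its first two isolated vertices are
on different levels with probability at least $1/2$. In that case, exchanging their
scores changes $\calS_K$ but not the law of the data. So, whatever $L$ is, every
scheme has worst-case error probability at least
$\frac14\Pr[I\ge2]\gtrsim n^2e^{-2np}$. This bound is of constant order when
$np=\log n+1$, and it is $n^{-o(1)}$ whenever $np=(1+o(1))\log n$.

\end{document}
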